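# Covering Distributions with Spectral Support Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the spectral support estimators of De Vito, Rosasco and Toigo contain a new sample with probability tending to one. We find the exact range of regularization parameters for which this holds for every kernel and every distribution. The range is $\lambda_n\gtrsim n^{-1/4}$ for Tikhonov regularization and $O(\log n)$ steps for Landweber iteration. It is empty for spectral cut-off and kernel PCA. Outside these ranges, an estimator can converge to the support in Hausdorff distance while its probability tends to zero along a subsequence. For Tikhonov regularization we also find the critical exponent under eigenvalue decay, and a necessary and sufficient condition for Sobolev kernels on $\mathbb R^d$.

## 1 Introduction

This paper concerns the probability that an estimated support misses the next observation. In novelty detection this is the false alarm rate. In reachability analysis it is the probability that the system leaves the set declared reachable. The Hausdorff distance does not control it: on a compact space the sample itself converges to the support, yet it has probability zero when the distribution has no atoms.

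De Vito, Rosasco and Toigo [4] estimate the support by filtering the spectrum of a kernel matrix. This gives every point a score, and a point is accepted if its score is no worse than that of the worst training point. They prove Hausdorff consistency for all distributions when the kernel is completely separating. We determine how far their theorem can be strengthened to say that the estimator also carries almost all of the mass. The answer depends strongly on the filter, and the filters with the smallest approximation error behave worst.

Section 2 contains the setting and the basic tools. Section 3 treats arbitrary kernels, Section 4 eigenvalue decay conditions, and Section 5 translation invariant kernels. Section 6 discusses the scope of the results. Three short proofs are left to the appendix.

### 1.1 Summary of main results

Let $x_1,\dots,x_n$ be independent with law $\rho$, and let $K$ be a reproducing kernel with $K(x,x)=1$. Put
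$$T=\int K_x\otimes K_x\,d\rho(x),\qquad T_n=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$
We describe a filter $r_\lambda$ by its residual $\varphi_\lambda=1-r_\lambda$. Given positive numbers $\lambda_n\to0$, the estimator of [4] is
$$X_n=\{x\mid s_n(x)\le\tau_n\},\qquad s_n(x)=\langle\varphi_{\lambda_n}(T_n)K_x,K_x\rangle,\qquad \tau_n=\max_{i\le n}s_n(x_i).$$
In the notation of [4], $s_n=1-F_n$. We say that the estimator *covers* $\rho$ if $\mathbb E\rho(X_n)\to1$. We say that it *collapses* if $\liminf_n\mathbb E\rho(X_n)=0$.

Theorem 1 shows that coverage holds for all $K$ and $\rho$ if and only if the following condition is satisfied.

| Filter | $\varphi_\lambda(\sigma)$ | Condition (U) |
|---|---|---|
| Tikhonov | $\lambda/(\sigma+\lambda)$ | $\liminf n^{1/4}\lambda_n>0$ |
| Tikhonov iterated $q$ times | $(\lambda/(\sigma+\lambda))^q$ | $\liminf n^{1/(2q+2)}\lambda_n>0$ |
| Landweber, $m=1/\lambda\in\mathbb N$ | $(1-\sigma)^m$ | $m_n=O(\log n)$ |
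| Spectral cut-off | $(1-\sigma/\lambda)_+$ | never satisfied |
| Kernel PCA | $\mathbf 1_{\{\sigma<\lambda\}}$ | never satisfied |

When (U) fails, the estimator collapses for the Abel kernel $e^{-\|x-y\|}$ on a suitable compact subset of $\ell_2$, where this kernel is completely separating. In comparison, the Hausdorff consistency theorem [4, Theorem 6] asks only for $\lambda_n\gtrsim\log n/\sqrt n$ in each of the first four rows.

The following heuristic explains the table. A training point lowers its own score by as much as $1/(n\lambda)$. If all points have nearly the same score, this advantage is enough to exclude every new point. Only the sampling fluctuations of the score prevent this. For iterated Tikhonov regularization they can be as small as $\lambda^q/\sqrt n$, and for the other filters they can be much smaller.

The remaining results concern ordinary Tikhonov regularization.

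* **Eigenvalue decay (Theorem 2).** For $0<b\le1$, the choice $\lambda_n=n^{-a}$ gives coverage whenever $\operatorname{tr}T^b<\infty$ if and only if $a\le(2-b)/(4b)$.
* **Sobolev kernels (Theorem 3).** If $\hat K(\xi)\asymp(1+\|\xi\|)^{-d-2\nu}$, every distribution on $\mathbb R^d$ is covered if and only if $n\lambda_n^{d/(d+2\nu)}\to\infty$. The Abel kernel is the case $\nu=1/2$.
* **A planar example (Theorem 4).** The polynomial lower bound on $\hat K$ used in [4] is not enough. For each $a\in(1/4,1/2)$, some radial kernel satisfying it gives collapse for the uniform distribution on a circle.

### 1.2 State of the art

**Spectral support estimation.** Rudi, Canas and Rosasco [11] sharpened the rates of [4]. Their bounds on the error between subspaces led them to suggest that regularization is not needed for statistical reasons. Our results show that it is needed for coverage. Hausdorff consistency for kernel PCA, whose use for novelty detection goes back to Hoffmann [8], and for other filters is proved in [12]. Thorpe, Ortiz and Oishi [15] apply $X_n$ to reachability, with the Abel kernel and $\lambda_n=1/n$. Theorem 3 shows that this choice covers every distribution on $\mathbb R^d$.

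**False alarm bounds.** For the union of balls of Devroye and Wise [6], the false alarm rate is studied in [2]. The bounds for one-class support vector machines in [13] require a margin. Closest to our problem is the work of Devonport, Yang, El Ghaoui and Arcak [5]. For polynomial features they use the largest training score as threshold and apply a Vapnik–Chervonenkis (VC) bound. They note that the VC dimension can be infinite for general kernels, and in that case they give a data dependent PAC-Bayes bound for a threshold fixed in advance. We know of no earlier coverage theorem, positive or negative, for the threshold $\tau_n$ with a kernel of infinite rank.

**Conformal prediction.** Coverage can be enforced by changing the estimator. This can be done with a calibration set or by refitting [14, 16], or by adding a stability margin [10]. Lemma 1 below is the exchangeability argument on which these methods rest. The mismatch between training and test scores in kernel PCA is known as variance inflation [1]. Our contribution is to determine when the unmodified estimator survives this mismatch.

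## 2 Spectral Estimators and Their Missing Mass

We work throughout under the standing assumption of [4].

**Assumption 1.** $K$ is a measurable real positive definite kernel on a measurable space $X$, with $K(x,x)=1$. Its reproducing kernel Hilbert space $\mathcal H$ is separable, and $x\mapsto K_x$ is injective.

We recall some facts from [4, Section 2]. The metric $\|K_x-K_y\|$ is separable, its closed sets are measurable, and $\rho$ has a support $X_\rho$ of full measure. The kernel is *completely separating* if, for each closed set and each point outside it, some $f\in\mathcal H$ vanishes on the set but not at the point. The operator $T$ has trace one. Let $\sigma_j$ be its positive eigenvalues and $e_j\in\mathcal H$ corresponding orthonormal eigenvectors. Then
$$K_x=\sum_je_j(x)e_j\qquad\text{for all }x\in X_\rho.\tag{1}$$

We write $\mathcal N(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)$, and $\|\cdot\|_{\mathcal S_2}$ for the Hilbert–Schmidt norm. The symbols $\mathbb E_B$, $\operatorname{Var}_B$ and $\operatorname{Cov}_B$ refer to the distribution conditioned on the set $B$. The sequence $\lambda=\lambda_n$ is deterministic and tends to zero. Test points $z,z'$ have law $\rho$ and are independent of each other and of the sample.

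### 2.1 Near Ties

The positive results rest on the identity $\mathbb E\rho(D\setminus X_n)^2=\mathbb P(z,z'\in D\setminus X_n)$. Two rejected points must have nearly equal scores, and we show that such near ties are unlikely.

**Lemma 1.** *Let $T_n^+=T_n+\frac1nK_z\otimes K_z$ and $s_n^+(x)=\langle\varphi_\lambda(T_n^+)K_x,K_x\rangle$. Then $\mathbb P(s_n^+(z)>\max_is_n^+(x_i))\le1/(n+1)$.*

*Proof.* The function $s_n^+$ depends symmetrically on $n+1$ exchangeable points. At most one of them has a score strictly larger than all the others. ∎

The next three lemmas are proved in Appendix A.

**Lemma 2.** *Let $Y_1,\dots,Y_k$ be i.i.d. with $|Y_i|\le\alpha$ and variance $v>0$. Let $R$ be any random variable with $\mathbb E|R|\le\alpha$. For every $c\in\mathbb R$,*
$$\mathbb P\Big(\Big|\sum_iY_i+R-c\Big|\le\alpha\Big)\le7\Big(\frac{\alpha^2}{kv}\Big)^{1/4}.$$

**Lemma 3.** *Let $\mu$ be a probability measure on $X$ and $x\mapsto\Psi_x$ a bounded measurable map into a separable Hilbert space. Put*
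$$v(x,x')=\operatorname{Var}_{y\sim\mu}\langle\Psi_x-\Psi_{x'},\Psi_y\rangle.$$
*If $(\mu\otimes\mu)\{(x,x')\in D^2\mid v(x,x')\le t\}\ge\epsilon>0$, then some $B\subset D$ satisfies $\mu(B)\ge\epsilon$ and $\|\operatorname{Cov}_B\Psi\|_{\mathcal S_2}^2\le t/\epsilon$.*

For $0<\delta\le1$, let $D_\delta$ be the set of $x\in X_\rho$ such that $\rho(\{x\})=0$ and $e_j(x)\ne0$ for some $j$ with $\sigma_j\le\delta$.

**Lemma 4.** *Fix $\delta\in(0,1]$.*

*i) For every filter, $\mathbb E\rho(X\setminus(D_\delta\cup X_n))\to0$.*

*ii) For every $\epsilon>0$ there is $c>0$ with the following property. Each $B\subset D_\delta$ with $\rho(B)\ge\epsilon$ satisfies $\operatorname{Var}_B(e_je_l)\ge c$ for some $j,l$ with $\sigma_j\le\delta$.*

### 2.2 Leverage Scores

For Tikhonov regularization it is convenient to rescale the score. Put $\gamma=n\lambda$. For $J\subset\{1,\dots,n\}$, let $S_J=\sum_{i\in J}K_{x_i}\otimes K_{x_i}$ and
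$$h_J(x)=\langle(S_J+\gamma)^{-1}K_x,K_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{\gamma\|f\|^2+\sum_{i\in J}f(x_i)^2}.\tag{2}$$
For the full sample we write $h_n$, so that $h_n=s_n/\gamma$. Adding points decreases $h_J$. By the Sherman–Morrison formula,
$$h_{J\cup\{i\}}(x_i)=\frac{h_J(x_i)}{1+h_J(x_i)}<1\qquad(i\notin J).\tag{3}$$
Thus Lemma 1 gives, with probability at least $n/(n+1)$,
$$h_n(z)\le\max_ih_n(x_i)+h_n(z)^2.\tag{4}$$

We also use the empirical degrees of freedom and their mean,
$$\hat N_n=\sum_ih_n(x_i)=\operatorname{tr}[T_n(T_n+\lambda)^{-1}],\qquad N_n=\mathbb E\hat N_n.$$
For a positive trace class operator $A$,
$$\operatorname{tr}[A(A+\lambda)^{-1}]=\min_{P\in\mathcal S_2}\Big\{\|P\|_{\mathcal S_2}^2+\lambda^{-1}\operatorname{tr}[(I-P)A(I-P)^*]\Big\},\tag{5}$$
since the convex function on the right is stationary at $P=A(A+\lambda)^{-1}$. The left side is therefore increasing and concave in $A$. In particular $N_n\le\mathcal N(\lambda_n)$.

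## 3 Universal Coverage

This section proves the classification in Section 1.1. Tikhonov regularization is treated as the case $q=1$ of the iterated method.

**Theorem 1.** *Fix one of the filters in the table and a sequence $\lambda_n\to0$.*

*i) If (U) holds, the estimator covers $\rho$ for every $K$ and every $\rho$.*

*ii) If (U) fails, there are a compact set $X\subset\ell_2$, on which $K(x,y)=e^{-\|x-y\|}$ is completely separating, and a distribution on $X$ for which the estimator collapses.*

Item i) needs neither compactness nor a separating property.

### 3.1 Sufficiency of the Condition

Assume (U), so that the filter is iterated Tikhonov or Landweber. Define
$$\omega_n(\sigma,\sigma')=-\frac{\varphi_\lambda(\sigma)-\varphi_\lambda(\sigma')}{\sigma-\sigma'}\ge0,\qquad \Psi_x=\Big(\sqrt{\omega_n(\sigma_j,\sigma_l)}\,e_j(x)e_l(x)\Big)_{j,l},$$
with $\omega_n$ extended by continuity to the diagonal. For $z\in X_\rho$, define $R_n(z)$ by
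$$s_n(z)=\langle\varphi_\lambda(T)K_z,K_z\rangle-\frac1n\sum_{i=1}^n\big(\langle\Psi_z,\Psi_{x_i}\rangle-\mathbb E\langle\Psi_z,\Psi_{x_i}\rangle\big)+R_n(z).\tag{6}$$

**Lemma 5.** *Let $\beta_n=1/\lambda_n$ for iterated Tikhonov and $\beta_n=n^{1/4}$ for Landweber. Then:*

*a) for fixed $z\in X_\rho$, $\ \sup_y|\langle\Psi_z,\Psi_y\rangle|+n\,\mathbb E|R_n(z)|=o(\beta_n)$;*

*b) for fixed $z\in X_\rho$, $\ n\,\mathbb E\|\varphi_\lambda(T_n^+)-\varphi_\lambda(T_n)\|=o(\beta_n)$;*

*c) there are $c,\delta>0$ such that $\omega_n\ge c\beta_n/\sqrt n$ on $[0,\delta]\times[0,1]$ for large $n$.*

*Proof.* Let $\Delta=T_n-T$. By independence, $\mathbb E\|\Delta\|_{\mathcal S_2}^2\le1/n$ and $\mathbb E\|\Delta f\|^2\le\langle Tf,f\rangle/n$. For operators $U,U_n$ and $Z=U_n-U$, telescoping twice gives
$$U_n^p-U^p=\sum_{i+j=p-1}U^iZU^j+\sum_{i+l+j=p-2}U^iZU_n^lZU^j.\tag{7}$$

For Landweber, take the contractions $U=I-T$ and $U_n=I-T_n$, with $p=m$. By (1), the first sum in (7) yields the linear term of (6). Hence $n\,\mathbb E|R_n(z)|\le m^2$. Since $\omega_n\le m$, we have $|\langle\Psi_z,\Psi_y\rangle|\le m$. The quantity in b) is at most $m$, because $I-T_n^+$ is also a contraction. Finally, $\omega_n\ge(1-\delta)^m\ge n^{-1/4}$ on $[0,\delta]\times[0,1]$ if $\delta$ is small, because $m=O(\log n)$.

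For iterated Tikhonov, take the contractions $U=\lambda(T+\lambda)^{-1}$ and $U_n=\lambda(T_n+\lambda)^{-1}$, with $p=q$. Put $u_n(z)=\langle UK_z,K_z\rangle$, which tends to zero by (1). The resolvent identity gives
$$Z=-\lambda^{-1}U_n\Delta U=-\lambda^{-1}U\Delta U+\lambda^{-2}U\Delta U_n\Delta U.$$
Inserting $-\lambda^{-1}U\Delta U$ in the first sum of (7) yields the linear term of (6). At most $q^2$ terms remain. Each is bounded by $\lambda^{-2}\|\Delta U^iK_z\|\|\Delta U^jK_z\|$ for some $i,j\ge1$. Since $TU\preceq\lambda$,
$$n\,\mathbb E|R_n(z)|\le q^2\lambda^{-2}\langle TU^2K_z,K_z\rangle\le q^2u_n(z)/\lambda.$$

With $t=\lambda/(\sigma+\lambda)$ and $t'=\lambda/(\sigma'+\lambda)$, we have $\omega_n=\lambda^{-1}\sum_{i=1}^qt^i(t')^{q+1-i}$. For $\lambda\le1$ this gives
$$2^{-q-1}\lambda^q\le\omega_n\le q\,tt'/\lambda.$$
The upper bound implies $|\langle\Psi_z,\Psi_y\rangle|\le qu_n(z)/\lambda$, which completes a). The lower bound and (U) give c), with $\delta=1$.

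For b), the Sherman–Morrison formula gives $n\|\varphi_\lambda(T_n^+)-\varphi_\lambda(T_n)\|\le q\|U_nK_z\|^2/\lambda$. Moreover,
$$\mathbb E\|U_nK_z\|^2\le2\|UK_z\|^2+2\,\mathbb E\|ZK_z\|^2\le2u_n(z)\Big(1+\frac1{n\lambda}\Big)\to0.\qquad∎$$

*Proof of Theorem 1, item i).* Let $D=D_\delta$, with $\delta$ from Lemma 5, and fix $\epsilon,\eta>0$. Lemmas 1 and 5b) give $\mathbb P(s_n(z)>\tau_n+\eta\beta_n/n)\to0$. A rejected point has score larger than $\tau_n$, so
$$\mathbb E\rho(D\setminus X_n)^2\le\mathbb P\big(z,z'\in D,\ n|s_n(z)-s_n(z')|\le\eta\beta_n\big)+o(1).$$

By Lemmas 4ii) and 5c), every $B\subset D$ with $\rho(B)\ge\epsilon$ satisfies $\|\operatorname{Cov}_B\Psi\|_{\mathcal S_2}\ge c_1\beta_n/\sqrt n$ for large $n$. Here $c_1>0$ does not depend on $B$, $n$ or $\eta$. Put $c_2=\epsilon c_1^2/2$. By Lemma 3 with $\mu=\rho$, the pairs in $D^2$ with $v(z,z')\le c_2\beta_n^2/n$ have measure less than $\epsilon$.

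For the other pairs, condition on $z,z'$ and use (6). Apply Lemma 2 with
$$Y_i=\langle\Psi_{z'}-\Psi_z,\Psi_{x_i}\rangle,\qquad R=n(R_n(z)-R_n(z')),\qquad\alpha=\eta\beta_n.$$
By Lemma 5a), its hypotheses hold outside a set of pairs of measure $o(1)$. Therefore
$$\limsup_n\mathbb E\rho(D\setminus X_n)^2\le\epsilon+7(\eta^2/c_2)^{1/4}.$$
Let $\eta\to0$ and then $\epsilon\to0$. Lemma 4i) deals with the complement of $D$. ∎

### 3.2 A Cantor Set for the Abel Kernel

*Proof of Theorem 1, item ii).* Let $X=\prod_{j\ge1}\{1,\dots,L_j\}$ with the uniform product measure. Here $L_1=1$, and the other $L_j\ge2$ will be chosen inductively. Write $x|j$ for the first $j$ coordinates of $x$. Take orthonormal vectors $\delta_w$ indexed by finite words, and set
$$\Phi(x)=\sum_{j\ge1}2^{-j/2}\delta_{x|j},\qquad K(x,y)=\langle\Phi(x),\Phi(y)\rangle.$$
If the longest common prefix of $x$ and $y$ has length $j$, then $K(x,y)=1-2^{-j}$.

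Choose $c_i>0$ with $2\sum_{i>j}c_i^2=\log^2(1-2^{-j})$ for all $j\ge1$. The map $x\mapsto\sum_{i\ge2}c_i\delta_{x|i}$ identifies $X$ with a compact subset of $\ell_2$, on which $K$ is the Abel kernel. The space $\mathcal H$ contains the indicator of every cylinder, so $K$ is completely separating. Scores can be computed with $\Phi(x)$ in place of $K_x$.

Suppose $L_1,\dots,L_j$ have been chosen. Put $N=L_1\cdots L_j$, $\epsilon=2^{-j}$ and $\kappa=\epsilon/(2N)$. If $x$ lies in the cylinder $Q$ of length $j$, then
$$\Phi(x)=p_Q+\sqrt\epsilon\,u_x,$$
where $p_Q$ consists of the first $j$ terms. The Gram matrix of the $N$ vectors $p_Q$ is at least $\epsilon I$. The $u_x$ are unit vectors orthogonal to all the $p_Q$, and $u_x\perp u_y$ unless $x|(j+1)=y|(j+1)$.

Let $n\ge4jN^2$, and let $n_Q$ count the sample points in $Q$. Consider the event $E$ that

* the sample points lie in distinct cylinders of length $j+1$, and
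* $|n_Q/n-1/N|\le\sqrt{j/n}$ for all $Q$.

On $E$ we have $n_Q\ge n/(2N)$. Let $\bar u_Q$ be the mean of the $u_{x_i}$ with $x_i\in Q$, and let $\tilde p_Q=p_Q+\sqrt\epsilon\,\bar u_Q$. Then
$$T_n=\Sigma+\frac\epsilon n\Pi,\qquad\Sigma=\sum_Q\frac{n_Q}n\tilde p_Q\otimes\tilde p_Q,\qquad\Pi=\sum_Q\sum_{x_i\in Q}(u_{x_i}-\bar u_Q)\otimes(u_{x_i}-\bar u_Q).$$
Here $\Pi$ is an orthogonal projection that annihilates every $p_Q$ and $\tilde p_Q$. Put $\Sigma_0=N^{-1}\sum_Qp_Q\otimes p_Q$. By the bound on the Gram matrix, the nonzero eigenvalues of $\Sigma$ and $\Sigma_0$ lie in $[\kappa,1]$. Also
$$\|\tilde p_Q-p_Q\|+\|\Sigma-\Sigma_0\|_{\mathcal S_2}\le C_j/\sqrt n,\tag{8}$$
where $C_j$ denotes constants depending only on $j$ and $N$.

Assume $\lambda<\kappa$. Let $\psi$ equal $\varphi_\lambda$ on $[\kappa,1]$ and be linear on $[0,\kappa]$, with $\psi(0)=0$. Let $\Lambda$ be its Lipschitz constant. For a sample point $x_i\in Q$,
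$$s_n(x_i)=\langle\psi(\Sigma)\tilde p_Q,\tilde p_Q\rangle+\epsilon(1-1/n_Q)\,\varphi_\lambda(\epsilon/n).$$
If $x\in Q'$ lies outside the $n$ occupied cylinders of length $j+1$, then $T_nu_x=0$. Since $\varphi_\lambda(0)=1$,
$$s_n(x)\ge\langle\psi(\Sigma)p_{Q'},p_{Q'}\rangle+\epsilon.$$

By symmetry, $\langle\psi(\Sigma_0)p_Q,p_Q\rangle$ does not depend on $Q$. We also have $|\psi|\le\Lambda$, and $\|\psi(\Sigma)-\psi(\Sigma_0)\|_{\mathcal S_2}\le\Lambda\|\Sigma-\Sigma_0\|_{\mathcal S_2}$ by [4, Lemma 7]. With (8), this gives
$$s_n(x)-\tau_n\ge\epsilon\big[1-(1-1/n)\varphi_\lambda(\epsilon/n)\big]-C_j\Lambda/\sqrt n.\tag{9}$$

The first term on the right is always at least $\epsilon/n$. If (U) fails, the right side is positive for infinitely many $n$:

* For cut-off and kernel PCA, $\Lambda=0$.
* For Landweber, $\Lambda\le\kappa^{-1}m(1-\kappa)^{m-1}$. This is $o(n^{-1/2})$ along a subsequence on which $m_n/\log n\to\infty$.
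* For iterated Tikhonov, $\Lambda\le q\kappa^{-q-1}\lambda^q$, and the first term is at least $\epsilon^2/(1+n\lambda)$. Along a subsequence, $\lambda^q(1+n\lambda)/\sqrt n\to0$.

Choose such an $n=n_j$, larger than the previous choices, and only then set $L_{j+1}=jn_j^2$. By a union bound, the first requirement in $E$ fails with probability at most $1/j$. So does the second, by Chebyshev's inequality and $\sum_Q\operatorname{Var}(n_Q/n)\le1/n$. On $E$, inequality (9) confines $X_{n_j}$ to $n_j$ cylinders of length $j+1$. Hence $\mathbb E\rho(X_{n_j})\le3/j$. ∎

## 4 Coverage under Eigenvalue Decay

From now on the filter is ordinary Tikhonov regularization. Fast decay of the eigenvalues allows much smaller parameters, and the next result says how much smaller.

**Theorem 2.** *i) If $\mathcal N(n^{-1/4}\lambda_n)=o(\sqrt n)$, the estimator covers $\rho$.*

*ii) Let $0<b\le1$ and $\lambda_n=n^{-a}$ with $a>0$. If $a\le(2-b)/(4b)$, the estimator covers $\rho$ whenever $\operatorname{tr}T^b<\infty$.*

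*iii) If $a>(2-b)/(4b)$, it collapses for some completely separating kernel on a compact space and some $\rho$ with $\operatorname{tr}T^b<\infty$. In this example the eigenfunctions, normalized in $L^2(\rho)$, are bounded by one.*

For $b<1$, the example in iii) satisfies the a priori conditions of [4, Assumption 3], with $s=1-b$. Under these conditions [4, Theorem 7] prescribes $a=1/(2s+b+1)$. For $b=4/5$ this is $5/11$, while the critical exponent is $3/8$. So the prescribed parameter can itself produce collapse.

We prove the theorem after two propositions, which are used again in Section 5.

### 4.1 Consequences of a Failure of Coverage

The expansion around $T$ used in Section 3 is too crude for small $\lambda$. We expand instead around a conditional mean, keeping the points of large leverage fixed.

**Proposition 1.** *Suppose that $N_n=o(n)$ and that the estimator does not cover $\rho$. Then there are $c>0$ and a subsequence along which the following hold.*

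*a) $N_n\ge cn^{1/4}$.*

*b) $\mathbb P\big(\max_ih_n(x_i)\le N_n/(cn)\big)\ge c$.*

*c) Let $\mathcal Q_n$ be finite families of disjoint measurable sets with total mass tending to one. Let $V_Q\subset\mathcal H$ be subspaces with $\sum_{Q\in\mathcal Q_n}(\dim V_Q)^2=o(n)$. Then, for large $n$,*
$$\sum_{Q\in\mathcal Q_n}\int_Q\operatorname{dist}(K_x,V_Q)^2\,d\rho(x)\ge c\,\lambda_nN_n.$$

*Proof.* Put $\theta=N_n/n\to0$ and $A=nT_n+\gamma$.

*Step 1: the size of the threshold.* If $T$ had finite rank, $D_\delta$ would be empty for small $\delta$, and Lemma 4i) would give coverage. So the rank is infinite. Since $T_n\to T$ and $\lambda_n\to0$, it follows that $N_n\to\infty$.

Delete $x_i$ from the sample, keeping $\gamma$ fixed. The quantity $\hat N_n$ decreases by
$$\frac{\gamma\|A^{-1}K_{x_i}\|^2}{1-h_n(x_i)}\le h_n(x_i).$$
The inequality holds because $A\succeq\gamma+K_{x_i}\otimes K_{x_i}$ implies $h_n(x_i)\ge\gamma\|A^{-1}K_{x_i}\|^2+h_n(x_i)^2$.

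The Efron–Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on $x_i$. It gives $\operatorname{Var}\hat N_n\le N_n$. Therefore
$$\mathbb P\big(\max_ih_n(x_i)\ge3\theta/4\big)\to1.\tag{10}$$

*Step 2: truncation.* By Lemma 4i), there is $\epsilon>0$ such that $\mathbb P(z,z'\in D_1\setminus X_n)\ge4\epsilon$ along a subsequence. Take $n$ large in this subsequence, and put
$$J=\{1,\dots,\lfloor n/2\rfloor\},\qquad L=16/\epsilon,\qquad G=\{x\mid h_J(x)\le L\theta\}.$$
By (3), exchangeability and the monotonicity in (5),
$$\mathbb E\frac{h_J(z)}{1+h_J(z)}\le\frac{N_n}{|J|+1}\le2\theta.$$
Since $L\theta\le1$, Markov's inequality gives $\mathbb P(z\notin G)\le\epsilon/4$.

Let $k$ count the indices $i\notin J$ with $x_i\in G$. Markov's inequality also gives $\mathbb P(k<n/4)\le\epsilon/2$. Thus
$$\mathbb P\big(k\ge n/4,\ z,z'\in(D_1\cap G)\setminus X_n\big)\ge3\epsilon.\tag{11}$$
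On this event $\max_ih_n(x_i)<h_n(z)\le L\theta$, which proves b).

*Step 3: conditional expansion.* Let $\mathcal F$ record the points indexed by $J$, together with the indices and values of the other sample points lying outside $G$. Given $\mathcal F$, the remaining points $y_1,\dots,y_k$ are i.i.d. with law $\mu=\rho(\cdot\mid G)$. Put
$$\bar A=\mathbb E[A\mid\mathcal F],\qquad g(x,y)=\langle\bar A^{-1}K_x,K_y\rangle.$$
Both $A$ and $\bar A$ dominate $S_J+\gamma$, and $\bar A\succeq k\,\mathbb E_\mu[K_y\otimes K_y]$. Hence, for $x,y\in G$,
$$|g(x,y)|\le L\theta,\qquad k\,\mathbb E_\mu g(x,\cdot)^2\le g(x,x)\le L\theta.$$

The resolvent identity gives
$$h_n(x)=g(x,x)-\sum_{i=1}^k\big(g(x,y_i)^2-\mathbb E_\mu g(x,\cdot)^2\big)+R(x),\tag{12}$$
where
$$R(x)=\|A^{-1/2}(A-\bar A)\bar A^{-1}K_x\|^2\le\|(S_J+\gamma)^{-1/2}(A-\bar A)\bar A^{-1}K_x\|^2.$$
Given $\mathcal F$, the last vector is a sum of independent centred vectors. So, for $x\in G$,
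$$\mathbb E[R(x)\mid\mathcal F]\le k\,\mathbb E_\mu[g(x,\cdot)^2h_J]\le L^2\theta^2.$$

The sum in (12) has conditional variance at most $L^3\theta^3$. Consequently $\mathbb P(z\in G,\ |h_n(z)-g(z,z)|>\theta/4)\to0$. Let
$$D=\{x\in D_1\cap G\mid g(x,x)\ge\theta/2\}.$$
Combining this estimate with (4), (10) and (11), we obtain
$$\mathbb P\big(k\ge n/4,\ z,z'\in D,\ |h_n(z)-h_n(z')|\le L^2\theta^2\big)\ge2\epsilon.\tag{13}$$

*Step 4: a set with small covariance.* Put $W=(\theta\bar A)^{-1/2}$ and $\Psi_x=WK_x\otimes WK_x\in\mathcal S_2$. Then $\langle\Psi_x,\Psi_y\rangle=g(x,y)^2/\theta^2$. Let $v$ be as in Lemma 3.

Condition on $\mathcal F,z,z'$ with $z,z'\in D$ and $k\ge n/4$. By (12), Lemma 2 applies to $(h_n(z)-h_n(z'))/\theta^2$ with $\alpha=2L^2$. Put $t=(14L/\epsilon)^4$. If $v(z,z')>t/n$, the last inequality in (13) has conditional probability at most $\epsilon$. It follows that
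$$\mathbb P\big(k\ge n/4,\ z,z'\in D,\ v(z,z')\le t/n\big)\ge\epsilon.$$

Fix a realization of $\mathcal F$ for which the conditional probability of this event is at least $\epsilon$. Then $k\ge n/4$ and $\rho(G)\ge\epsilon$. Since $\mu\ge\rho$ on $G$, Lemma 3 provides $B\subset D$ with
$$\mu(B)\ge\epsilon,\qquad\rho(B)\ge\epsilon^2,\qquad\|\operatorname{Cov}_B\Psi\|_{\mathcal S_2}^2\le t/(\epsilon n).\tag{14}$$

*Step 5: conclusion.* We have $\|W^{-1}\|^2\le\theta(n+\gamma)\le2N_n$ and $e_j(x)e_l(x)=\langle\Psi_x,W^{-1}e_j\otimes W^{-1}e_l\rangle$. Therefore
$$\operatorname{Var}_B(e_je_l)\le4N_n^2\|\operatorname{Cov}_B\Psi\|_{\mathcal S_2}.$$
Lemma 4ii) and (14) now give a).

On $B$ we have $1/2\le\|WK_x\|^2\le L$. Thus $\mathbb E_B\Psi$ has trace at most $L$. It also satisfies $\mathbb E_B\Psi\preceq\epsilon^{-1}\mathbb E_\mu\Psi\preceq1/(\epsilon k\theta)$. So $\|\mathbb E_B\Psi\|_{\mathcal S_2}^2\le4L/(\epsilon N_n)\to0$.

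Given the families in c), let $\mathcal V=\sum_QWV_Q\otimes WV_Q\subset\mathcal S_2$. It has dimension $o(n)$. If $P$ is the orthogonal projection onto $\mathcal V$, then by (14)
$$\mathbb E_B\|P\Psi\|^2\le\sqrt{\dim\mathcal V}\,\|\operatorname{Cov}_B\Psi\|_{\mathcal S_2}+\|\mathbb E_B\Psi\|_{\mathcal S_2}^2\to0.$$
Hence $\mathbb E_B\operatorname{dist}(\Psi,\mathcal V)^2\ge1/4-o(1)$.

On the other hand, $\|W\|^2\le1/(\theta\gamma)=1/(\lambda N_n)$. So, for $x\in B\cap Q$,
$$\operatorname{dist}(\Psi_x,\mathcal V)^2\le2\|WK_x\|^2\operatorname{dist}(WK_x,WV_Q)^2\le\frac{2L}{\lambda N_n}\operatorname{dist}(K_x,V_Q)^2.$$
The rest of $B$ has mass $o(1)$, and there the squared distance is at most $L^2$. This proves c) for any $c\le\epsilon^2/(9L)$. ∎

### 4.2 A Criterion for Collapse

Let $k_\lambda(x,y)=\langle(T+\lambda)^{-1}K_x,K_y\rangle$. Collapse occurs when this kernel is constant on the diagonal and typically much smaller off it.

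**Proposition 2.** *Fix $0<\eta<1$. Suppose that, for all $x\in X_\rho$,*
$$k_\lambda(x,x)=\ell,\qquad\|k_\lambda(x,\cdot)\|_{L^{4/\eta}(\rho)}\le\zeta,\qquad\text{where}\quad n^{1/4+\eta}\zeta\le\ell\le n^{1/2-\eta}.$$
*Then $\mathbb E\rho(X_n)\le C/n$, with $C$ depending only on $\eta$.*

*Proof.* Let $u_x=(T+\lambda)^{-1/2}K_x$. Fix $z\in X_\rho$ and an index set $J$ with $|J|\ge n-1$. Put
$$\Delta=\frac1n\sum_{i\in J}u_{x_i}\otimes u_{x_i}-\int u_y\otimes u_y\,d\rho(y).$$
Then
$$nh_J(z)=\langle(I+\Delta)^{-1}u_z,u_z\rangle=\ell-\langle\Delta u_z,u_z\rangle+\langle(I+\Delta)^{-1}\Delta u_z,\Delta u_z\rangle.$$

For i.i.d. variables $Y_i$ in a Hilbert space and $r\ge2$, symmetrization and the Kahane–Khintchine inequality [9] give
$$\Big\|\frac1n\sum_{i\in J}Y_i-\mathbb EY_1\Big\|_{L^r}\le C_rn^{-1/2}\|Y_1\|_{L^r}.$$
Apply this to $u_y\otimes u_y$, to $k_\lambda(z,y)^2$ and to $k_\lambda(z,y)u_y$. With $p=2/\eta$, we get
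$$\big\|\,\|\Delta\|\,\big\|_{L^p}\le Cn^{-\eta},\qquad\big\|\,|\langle\Delta u_z,u_z\rangle|+2\|\Delta u_z\|^2\big\|_{L^p}\le C\Big(\frac{\zeta^2}{\sqrt n}+\frac{\ell\zeta^2}n\Big)\le Cn^{-2\eta}\frac{\ell^2}n.$$

Put $h=\ell/n\le1$. By Markov's inequality, $|h_J(z)-h|\le h^2/10$ except with probability $Cn^{-2}$. Use this for a test point with the full sample, and for each $x_i$ with the other $n-1$ points. By (3), with probability at least $1-C/n$,
$$\max_ih_n(x_i)\le\frac h{1+h}+\frac{h^2}{10}<h-\frac{h^2}{10}\le h_n(z).\qquad∎$$

### 4.3 The Critical Exponent

*Proof of Theorem 2.* For i), put $t=n^{-1/4}\lambda_n$. Then $N_n\le\mathcal N(t)=o(\sqrt n)$, so Proposition 1 applies if coverage fails. Take $\mathcal Q_n=\{X\}$ and $V=\operatorname{span}\{e_j\mid\sigma_j>t\}$. We have $\dim V\le2\mathcal N(t)=o(\sqrt n)$, and
$$\int\operatorname{dist}(K_x,V)^2d\rho=\sum_{\sigma_j\le t}\sigma_j\le2t\,\mathcal N(t)=o(\lambda_nn^{1/4}).$$
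This contradicts items a) and c) of the proposition.

For ii), note that $t^b\sigma/(\sigma+t)\le\sigma^b$. Dominated convergence gives $\mathcal N(t)=o(t^{-b})$ as $t\to0$. The condition on $a$ is equivalent to $b(a+1/4)\le1/2$, so i) applies.

For iii), choose $0<\eta<1/20$ with $1/2+4\eta<b(a+1/4)$. Let $\rho$ be uniform on $X=\{-1,1\}^{\mathbb N}$. For finite $S\subset\mathbb N$, let $\chi_S(x)=\prod_{i\in S}x^i$, where the $x^i$ are the coordinates of $x$. We construct
$$K(x,y)=\sum_S\sigma_S\chi_S(x)\chi_S(y),\qquad\sigma_S>0,\qquad\sum_S\sigma_S=1.$$
Such a kernel is continuous, and $\mathcal H$ contains all functions of finitely many coordinates. It therefore induces the product topology and is completely separating. Its eigenvalues are the $\sigma_S$, with eigenfunctions $\chi_S$.

Given integers $n_j$, put $\mu_j=n_j^{-a-1/4}$ and take disjoint sets $E_j\subset\mathbb N$ with $|E_j|=\lceil n_j^{1/2+4\eta}\rceil$. By the choice of $\eta$, we can make $n_j$ increase so quickly that
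$$|E_j|\mu_j^b\le4^{-j},\qquad\sum_{i<j}|E_i|\le\log n_j,\qquad\sum_{i>j}|E_i|\mu_i\le n_j^{-a}.$$
Enumerate the nonempty finite sets and give the $i$-th the weight $4^{-i}$. Add $\mu_j$ to the weight of each singleton contained in $E_j$. Give the empty set the remaining weight, which is at least $1/3$. Then $\sum_S\sigma_S^b<\infty$.

Take $n=n_j$. The coefficients of $k_\lambda$ are $\sigma_S/(\sigma_S+\lambda)$. The function $\sigma\mapsto\sigma/(\sigma+\lambda)$ is increasing, subadditive and at most $\min(1,\sigma/\lambda)$. Hence, uniformly in $x,y$,
$$k_\lambda(x,y)=\frac1{1+n^{1/4}}\sum_{i\in E_j}x^iy^i+O(\log n).$$
The diagonal of $k_\lambda$ is constant because $\chi_S^2=1$, and its value is $\ell\sim n^{1/4+4\eta}$. By Khintchine's inequality we can take $\zeta=O(n^{2\eta})$. Proposition 2 applies for large $j$, so $\mathbb E\rho(X_{n_j})\to0$. ∎

## 5 Translation Invariant Kernels

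Let $K(x,y)=K(x-y)$ on $\mathbb R^d$, with $K$ continuous and integrable, $K(0)=1$ and $\hat K>0$. Then $\|f\|^2=\int|\hat f|^2/\hat K$, by [4, Proposition 4]. By [4, Theorem 4], a polynomial lower bound on $\hat K$ makes the kernel completely separating and its topology Euclidean. For coverage, it matters whether a matching upper bound also holds.

### 5.1 Sobolev Kernels

**Theorem 3.** *Suppose $\hat K(\xi)\asymp(1+\|\xi\|)^{-d-2\nu}$ with $\nu>0$. If*
$$n\lambda_n^{d/(d+2\nu)}\to\infty,\tag{15}$$
*the Tikhonov estimator covers every distribution on $\mathbb R^d$. Otherwise it covers no absolutely continuous distribution.*

With $\varepsilon_n=\lambda_n^{1/(d+2\nu)}$, condition (15) is the condition $n\varepsilon_n^d\to\infty$ of Devroye and Wise [6].

*Proof.* We first record two standard facts. They hold for all $0<t\le1$, with a constant $C_0$ depending only on $K$.

First, for each cube $Q$ of side $t$ there is a subspace $V_Q\subset\mathcal H$ with
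$$\dim V_Q\le C_0,\qquad\operatorname{dist}(K_x,V_Q)^2\le C_0t^{2\nu}\quad(x\in Q).\tag{16}$$
To see this, let $x_Q$ be the centre of $Q$ and fix an integer $p>\nu$. Let $V_Q$ be spanned by the functions with Fourier transforms
$$\hat K(\xi)e^{-2\pi ix_Q\cdot\xi}(i\xi)^\alpha\mathbf 1_{\{\|\xi\|\le1/t\}},\qquad|\alpha|<p.$$
Taylor expansion of $e^{-2\pi i(x-x_Q)\cdot\xi}$ bounds the squared distance by $C\int\hat K(\xi)\min(1,t\|\xi\|)^{2p}d\xi\le C_0t^{2\nu}$.

Second, a smooth bump of height one, rescaled to the open ball $B(x,t)$, has squared norm at most $C_0t^{-2\nu}$. By (2),
$$h_n(x)\ge\frac1{\#\{i\mid x_i\in B(x,t)\}+C_0\gamma t^{-2\nu}}.\tag{17}$$
Note also that (15) is equivalent to $n\gamma^{d/(2\nu)}\to\infty$.

*Necessity.* If (15) fails, then $t=(C_0\gamma)^{1/(2\nu)}$ satisfies $nt^d=O(1)$ along a subsequence. If $B(z,t)$ contains no sample point, (17) gives $h_n(z)\ge1$, so $z$ is rejected by (3). Suppose $\rho$ has density $f$. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit of the probability of this event along the subsequence is at least $\int e^{-Cf}d\rho>0$.

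*Sufficiency.* Assume (15). Let $U_n(t)$ count the cubes of the grid of side $t$ that contain a sample point. Choose $t_n\le1$ with $nt_n^d\to\infty$ and $t_n^{2\nu}/\gamma\to0$. For every $R>0$,
$$\mathbb EU_n(t_n)\le(2R/t_n+2)^d+n\rho(\|x\|>R),$$
so $\mathbb EU_n(t_n)=o(n)$. In (5), let $P$ project onto the sum of the spaces $V_Q$ of the occupied cubes. This gives
$$N_n\le C_0\,\mathbb EU_n(t_n)+C_0nt_n^{2\nu}/\gamma=o(n).$$

Suppose coverage fails, and take the constant $c$ and the subsequence of Proposition 1. Put $r_n=(\lambda_nN_n)^{1/(2\nu)}$. This tends to zero because $\lambda\mathcal N(\lambda)\to0$.

Let $t=(2C_0/c)^{1/(2\nu)}r_n$. On the event in item b), inequality (17) shows that every ball $B(x_i,t)$ contains at least $cn/(2N_n)$ sample points. A maximal $2t$-separated subset of the sample therefore has at most $2N_n/c$ elements. Hence, for each fixed $\eta\in(0,1)$,
$$\mathbb P\big(U_n(\eta r_n)\le C_\eta N_n\big)\ge c.$$
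The Efron–Stein inequality gives $\operatorname{Var}U_n(\eta r_n)\le n$. By Chebyshev's inequality, $\mathbb EU_n(\eta r_n)\le C_\eta N_n+\sqrt{n/c}=o(n)$.

For the grid of side $\eta r_n$ we also have
$$\mathbb EU_n(\eta r_n)=\sum_Q\big(1-(1-\rho(Q))^n\big)\ge\frac12\sum_Q\min(1,n\rho(Q)).$$
So the cubes of mass at least $1/n$ number $o(n)$, and their total mass tends to one. Apply item c) to these cubes and the spaces in (16). It gives $c\lambda_nN_n\le C_0\eta^{2\nu}\lambda_nN_n$, which is false for small $\eta$. ∎

### 5.2 Collapse on a Circle

**Theorem 4.** *Let $1/4<a<1/2$ and $\lambda_n=n^{-a}$. Let $\rho$ be uniform on the unit circle in $\mathbb R^2$. There is a continuous, integrable, radial kernel with $K(0)=1$ and $\hat K(\xi)\ge c(1+\|\xi\|^2)^{-r}$ for some $c,r>0$, for which the Tikhonov estimator collapses.*

If $X$ is a closed disc containing the circle, [4, Theorems 4 and 6] apply to this example. The sets $X_n$ thus converge almost surely to the circle in Hausdorff distance. Yet, along a subsequence, they contain a vanishing fraction of its length.

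*Proof.* Choose $\eta>0$ with $1/4+2\eta<a<1/2-\eta$. On the circle, a radial kernel is a function of the difference of angles. Its Fourier coefficients $\sigma_k\ge0$ are the eigenvalues of $T$, and $k_\lambda$ has coefficients $\sigma_k/(\sigma_k+\lambda)$. In particular $k_\lambda$ has a constant diagonal $\ell\le1/\lambda\le n^{1/2-\eta}$.

Let $K_0$ be the normalized kernel whose Fourier transform is proportional to $(1+\|\xi\|^2)^{-r}$. Take $r$ so large that $K_0$ has more than $1/\eta$ continuous derivatives. Set
$$K(x)=\tfrac12K_0(x)+\sum_{j\ge2}2^{-j}e^{-\|x\|^2/t_j^2},$$
with widths $1=t_2\ge t_3\ge\dots>0$ to be chosen. This kernel has the stated regularity, and $\hat K\ge\hat K_0/2$. On the circle, the coefficients of the Gaussian of width $t$ are nonnegative and sum to one. Each is at most the mean of that Gaussian over the circle, which is $O(t)$.

Suppose $t_2,\dots,t_j$ are fixed. Write $\sigma_k=\sigma_k'+\sigma_k''$, where $\sigma''_k$ comes from the Gaussians of index greater than $j$. By smoothness, $C_j=\sum_k(\sigma_k')^\eta<\infty$. Therefore
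$$\sum_k\frac{\sigma_k'}{\sigma_k'+\lambda}\le C_j\lambda^{-\eta}\le C_jn^\eta.$$
Choose $n=n_j\ge j$ so large that $n^{1/4+\eta}(C_jn^\eta+1)\le2^{-j-1}n^a$.

Let $p'>1$ be the exponent conjugate to $4/\eta$. We have $\sum_k\sigma_k''=2^{-j}$ and $\max_k\sigma_k''=O(t_{j+1})$. We can thus choose $t_{j+1}$ so small that $\|\sigma''\|_{\ell_{p'}}\le\lambda_{n_j}$, whatever the later widths are. Then
$$\ell\ge\sum_k\frac{\sigma_k''}{\sigma_k''+\lambda}\ge2^{-j-1}n^a.$$
By the Hausdorff–Young inequality,
$$\|k_\lambda(x,\cdot)\|_{L^{4/\eta}(\rho)}\le C_jn^\eta+\|\sigma''\|_{\ell_{p'}}/\lambda\le C_jn^\eta+1.$$
Proposition 2 gives $\mathbb E\rho(X_{n_j})\le C/n_j$. ∎

## 6 Some Perspectives

Our negative results concern the threshold $\tau_n$ of [4]. They do not contradict the convergence of scores or subspaces proved in [4, 11, 12]. For Tikhonov regularization, (4) shows that raising the threshold by $1/(n\lambda_n)$ reduces the expected missing mass to at most $1/(n+1)$. This is the known stability correction of conformal prediction [10]. Theorems 1–3 say when such a correction can be omitted without losing coverage.

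The results are asymptotic and assume deterministic parameters. The examples of collapse depend on the sequence $(\lambda_n)$, and the collapse is proved along a subsequence. We have not determined the conditions for almost sure coverage. Nor do we know whether cut-off and kernel PCA can fail for the Abel kernel in a fixed finite dimension when $\lambda_n$ decreases slowly.

## A Auxiliary Proofs

*Proof of Lemma 2.* The third absolute central moment of $Y_i$ is at most $2\alpha v$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $2\alpha/\sqrt{kv}$ of the normal one. So, for $t\ge1$,
$$\mathbb P\Big(\Big|\sum_iY_i-c\Big|\le2t\alpha\Big)\le\frac{6t\alpha}{\sqrt{kv}}.$$
Also $\mathbb P(|R|>t\alpha)\le1/t$. Add these bounds with $t=(kv/\alpha^2)^{1/4}$. If this number is less than one, the claim is trivial. ∎

*Proof of Lemma 3.* By Fubini's theorem, there is $x'$ such that $B=\{x\in D\mid v(x,x')\le t\}$ has measure at least $\epsilon$. The law of total variance gives $\operatorname{Cov}_\mu\Psi\succeq\epsilon\operatorname{Cov}_B\Psi$. Averaging over $x\in B$,
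$$t\ge\epsilon\,\mathbb E_B\big\langle(\operatorname{Cov}_B\Psi)(\Psi_x-\Psi_{x'}),\Psi_x-\Psi_{x'}\big\rangle\ge\epsilon\operatorname{tr}[(\operatorname{Cov}_B\Psi)^2].\qquad∎$$

*Proof of Lemma 4.* Sample points belong to $X_n$. The expected mass of the rejected atoms is therefore at most $\sum_x\rho(\{x\})(1-\rho(\{x\}))^n$, which tends to zero.

By (1), every other point of $X_\rho\setminus D_\delta$ lies in
$$Y=\big\{x\mid K_x\in\operatorname{span}\{e_j\mid\sigma_j>\delta\}\big\}.$$
On this set we use the VC argument of [5]. Restricted to $Y$, the function $s_n-\tau_n$ belongs to the finite dimensional space spanned by $1$ and the $e_je_l$ with $\sigma_j,\sigma_l>\delta$. The positivity sets of such a space form a VC class [7, Theorem 7.2]. The set $Y\setminus X_n$ belongs to this class and has empirical measure zero. The uniform law of large numbers gives i).

For ii), exhaust the pairs $(j,l)$ with $\sigma_j\le\delta$ by increasing finite sets $\Gamma_k$. Put
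$$H_k(x,y)=\sum_{(j,l)\in\Gamma_k}\big(e_j(x)e_l(x)-e_j(y)e_l(y)\big)^2.$$
Suppose $x,y\in D_\delta$ and $H_k(x,y)=0$ for all $k$. Choose $j$ with $\sigma_j\le\delta$ and $e_j(x)\ne0$. Then $e_j(y)=\pm e_j(x)$, and the same sign relates $e_l(y)$ to $e_l(x)$ for all $l$. By (1), $K_y=\pm K_x$.

For each $x$ this leaves at most two points $y$, and $D_\delta$ contains no atoms. So the sets $\{(x,y)\in D_\delta^2\mid H_k(x,y)\le1/k\}$ decrease to a null set. Fix $k$ for which this set has measure at most $\epsilon^2/2$. If $B\subset D_\delta$ and $\rho(B)\ge\epsilon$, then
$$\sum_{(j,l)\in\Gamma_k}\operatorname{Var}_B(e_je_l)=\tfrac12\,\mathbb E_{B\times B}H_k\ge\frac1{4k}.$$
This proves ii), with $c=1/(4k|\Gamma_k|)$. ∎
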